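# MAX SNP-Completeness from a Determinant

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Papadimitriou and Yannakakis that ten standard optimization problems are complete for MAX SNP under L-reductions. The hard step, bounding the number of occurrences of a variable, has rested on an explicit construction of expanders. We replace that construction by a greedy rule that adds a matching to a path, and we analyze the rule by following one determinant. The whole class then reduces to the independent set problem in graphs with degrees 2 and 3, and the remaining problems follow by short local reductions. All reductions are deterministic and run in polynomial time.

## 1. INTRODUCTION AND DEFINITIONS

The theory of approximation needs reductions that keep track of the cost of a solution. Papadimitriou and Yannakakis introduced such reductions together with the class MAX SNP, and showed that ten familiar problems are complete for it [PY, Theorem 2]. Their proof has one deep ingredient. To bound the occurrences of a variable, they replace it by copies tied together along a sparse, highly connected graph, and they obtain this graph from Ajtai's expanders [A]. Later expositions (e.g., [T]) keep this plan and cite other expanders.

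A complete proof along these lines must therefore contain a deterministic construction of expanders. The classical construction of Gabber and Galil [GG] uses Fourier analysis, and the zig-zag construction [RVW] iterates graph products. The most elementary one known to us, due to Alon, Schwartz, and Shapira [ASS], starts from Cayley expanders of polylogarithmic degree and applies the replacement product twice, with the help of small expanders. Berman and Karpinski [BK] showed that a cycle with a random matching serves the purpose with excellent constants, but their construction is probabilistic.

We observe that the required graph can be built directly, because only a constant fraction of its nodes need be well connected. We start with a path, repeatedly join the two unmatched nodes that are farthest apart in a suitable metric, and stop when a third of the nodes remain unmatched. *The nodes that were never chosen* are then well connected. The analysis uses only the inequality of the arithmetic and geometric means and the formula for the determinant of a rank-one update.

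This argument has several ancestors. Batson, Spielman, and Srivastava [BSS] add weighted edges one at a time while keeping a Laplacian between two moving barriers. Our metric is a variant of effective resistance, which guides the choice of edges in [SS]. Cohen, Musco, and Pachocki [CMP] bound a sum of resistance-like quantities by the growth of a determinant, and Reis and Rothvoss [RR] use the determinant of a slack matrix in spectral sparsification. We have not found the construction of Lemma 1 in the literature. The reductions that follow it use known devices, which we credit where they occur.

We recall the definitions of [PY]. A problem in *MAX SNP* is specified by a quantifier-free formula $\psi$. On input a finite structure $G$, it asks for relations $S$ that attain
$$\max_S\,|\{\bar x:\psi(\bar x,G,S)\}|.$$
A sum of a fixed number of such counts is also allowed. Minimization problems are admitted to the class through L-reductions.

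An *L-reduction* from $\Pi$ to $\Pi'$ consists of two polynomial-time maps and constants $\alpha,\beta>0$. The first map takes an instance $I$ to an instance $I'$ with $OPT(I')\le\alpha\,OPT(I)$. The second takes a solution of $I'$ of cost $c'$ to a solution of $I$ whose cost $c$ satisfies $|c-OPT(I)|\le\beta\,|c'-OPT(I')|$. Composing two L-reductions gives another, with the constants multiplied. A member of the class is *complete* if all members L-reduce to it.

All our reductions have one form. Let the *value* of a solution be its cost in a maximization problem, and the negative of its cost in a minimization problem. A polynomial-time map $I\mapsto I'$ is a *shift by $D=D(I)$*, with scale $\lambda\in\{1,2\}$, if:

(i) whenever $I$ has a solution of value $c$, $I'$ has one of value at least $\lambda c+D$;

(ii) from a solution of $I'$ of value $c'$ one can compute in polynomial time a solution of $I$ whose value $c$ satisfies $\lambda c+D\ge c'$.

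The scale is 1 unless stated otherwise.

**PROPOSITION 1.** *A shift with $|D|=O(OPT(I))$ is an L-reduction with $\beta=1$.*

*Proof.* By (i) and (ii), the best values $V$ and $V'$ satisfy $V'=\lambda V+D$. Hence $OPT(I')\le\lambda\,OPT(I)+|D|$, and in (ii) we have $0\le V-c\le\lambda(V-c)\le V'-c'$. ∎

## 2. COMPLETE PROBLEMS

We first list the problems and check that they belong to the class, essentially as in [PY].

Any problem that asks to satisfy as many as possible of a list of Boolean constraints, drawn from a fixed finite set of types, is in MAX SNP. Indeed, let an input relation for each type list the name and the variables of each constraint of that type. Let $S$ be the set of true variables, and let $\psi$ say that $\bar x$ is a listed constraint satisfied by $S$.

1. MAX 3SAT, MAX 2SAT, MAX 3SAT-B: Satisfy the most clauses. Clauses have at most three literals (two for MAX 2SAT), and in the last problem each variable occurs at most $B$ times. These are constraint problems as they stand.

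2. MAX NOT-ALL-EQUAL 3SAT: The same, except that a clause needs both a true and a false literal.

3. MAX CUT, MAX DIRECTED CUT, MAX $k$-COLORABLE SUBGRAPH: Choose a node set $S$ with the most edges (or arcs) leaving it, or a $k$-coloring with the most properly colored edges. Each edge is one constraint. A color is encoded through a fixed surjection from $\{0,1\}^k$ onto the $k$ colors.

4. INDEPENDENT SET-B: Find a largest independent set in a graph of maximum degree at most $B$. Give each node $u$ the constraint "$u\in S$ and no neighbor of $u$ is in $S$." The nodes whose constraints hold form an independent set, which is $S$ itself if $S$ is independent.

5. DOMINATING SET-B: Find a smallest dominating set in such a graph, with $n$ nodes. Give $u$ the constraint "$u\notin S$ and some neighbor of $u$ is in $S$." The nodes whose constraints fail form a dominating set, which is $S$ itself if $S$ dominates. This is a shift by $n$, and $n\le(B+1)OPT$.

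6. NODE COVER-B: Find a smallest node cover in such a graph. After isolated nodes are deleted, the number $n$ of nodes is at most $(B+1)OPT$, and complementation is a shift by $n$ to INDEPENDENT SET-B.

The following lemma carries the whole difficulty of the completeness proof.

**LEMMA 1.** *Given $n\ge1$, one can construct deterministically, in time polynomial in $n$, a connected loopless multigraph $H_n$ with $3n$ nodes and degrees at most 3, together with a set $T$ of $n$ nodes called terminals, with the following property. Every cut that separates $a$ terminals from the other $n-a$ has at least $\min(a,n-a)/1000$ edges.*

*Proof.* Let $N=3n$, let $\delta_1,\dots,\delta_N$ be the unit vectors of $\mathbb R^N$, and put $b_{uv}=\delta_u-\delta_v$. For a multigraph $H$ and a node set $F$, write
$$L(H)=\sum_{uv\in E(H)}b_{uv}b_{uv}^{\top},\qquad K(F)=\sum_{u,v\in F,\ u<v}b_{uv}b_{uv}^{\top}.$$
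If $z$ is the indicator vector of one side of a cut, then $z^\top L(H)z$ counts the edges in the cut, and $z^\top K(F)z$ counts the pairs in $F$ that the cut separates.

Initially $H$ is the path $1,2,\dots,N$, the set $F$ contains all nodes, and $Q=\delta_1\delta_1^\top+L(H)$. This $Q$ equals $MM^\top$ for the triangular matrix $M$ with columns $\delta_1,\delta_2-\delta_1,\dots,\delta_N-\delta_{N-1}$. It is therefore positive definite, with determinant 1.

For $t=1,\dots,n$, choose distinct $u,v\in F$ that maximize $R=b_{uv}^\top Q^{-1}b_{uv}$. Put $r_t=\lceil R\rceil$, and replace $Q$ by
$$Q'=Q+b_{uv}b_{uv}^\top-\frac{K(F)}{r_tN^2}.$$
Then add the edge $uv$ to $H$ and remove $u$ and $v$ from $F$. At the end, let $H_n=H$ and $T=F$. Thus $H_n$ is a path plus a matching, and $|T|=n$.

We claim that step $t$ keeps $Q$ positive definite and multiplies its determinant by at least $r_t/2$. Write
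$$Q'=Q^{1/2}(I-X+ww^\top)Q^{1/2},\qquad X=\frac{Q^{-1/2}K(F)Q^{-1/2}}{r_tN^2},\qquad w=Q^{-1/2}b_{uv}.$$
The matrix $X$ is positive semidefinite. By the maximality of $R$, each of the at most $N^2/2$ pairs in $F$ contributes at most $1/N^2$ to its trace. So its eigenvalues $\mu_i$ are nonnegative and sum to at most $1/2$. Hence $I-X$ and $Q'$ are positive definite, and $\det(I-X)=\prod(1-\mu_i)\ge1/2$. Also $w^\top(I-X)^{-1}w\ge w^\top w=R$. Consequently
$$\frac{\det Q'}{\det Q}=\det(I-X)\,\bigl(1+w^\top(I-X)^{-1}w\bigr)\ge\frac{1+R}{2}\ge\frac{r_t}{2},$$
as claimed.

The diagonal entries of $Q$ never exceed 3. By the inequality of the means, $\det Q\le(\operatorname{tr}Q/N)^N\le27^n$ at the end. The claim gives $r_1\cdots r_n\le54^n$, and the same inequality gives
$$\sum_{t=1}^n\frac1{r_t}\ge\frac n{54}.$$

Now consider a cut with $C$ edges that splits the terminals into $a$ and $n-a$. Let $z$ be the indicator vector of the side not containing node 1. The set $F$ contained $T$ at every step, so the final $Q$ satisfies
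$$0\le z^\top Qz\le C-\sum_{t=1}^n\frac{a(n-a)}{r_tN^2}\le C-\frac{a(n-a)}{486\,n}.$$
Since $\max(a,n-a)\ge n/2$, we get $C\ge\min(a,n-a)/972$.

Finally, all entries of $Q$ have absolute value at most 3 and have the common denominator $N^2r_1\cdots r_n\le N^254^n$. So each step takes polynomial time in exact rational arithmetic; square roots occur only in the analysis. ∎

**THEOREM 1.** *Every problem in MAX SNP L-reduces to the maximum independent set problem in simple graphs in which every degree is 2 or 3.*

*Proof.* Fix the problem and an instance $I$. For each of the polynomially many tuples $\bar x$, the formula $\psi(\bar x,G,S)$ is a Boolean constraint on at most $q$ variables, namely the atoms $S(\bar z)$ in it. Here $q\ge2$ depends only on the problem. For a sum of counts, take all the lists of constraints together.

Discard the unsatisfiable constraints, and give a dummy variable to any constraint that has no variable. Suppose that $m$ constraints remain. A random assignment satisfies each with probability at least $2^{-q}$, so $m\le2^qOPT(I)$. By Proposition 1, it suffices to reach the required graph by three shifts whose sum is $O(m)$.

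*Bounding occurrences* (as in [PY]). If a variable $x$ occurs in $n$ constraints, replace it by new variables, one for each node of a copy of $H_n$. Use a different terminal in each of the $n$ constraints. For each edge of $H_n$, add 1000 copies of the constraint that its two ends are equal. This adds $p\le4000qm$ equalities in all. Each variable now lies in at least 1000 equalities and in at most 3001 constraints.

This is a shift by $p$. For (i), give every copy of $x$ the value of $x$. For (ii), take an assignment that satisfies $c'$ constraints and violates $y$ equalities. It satisfies $c'-p+y$ of the $m$ other constraints. Give each $x$ the majority value of its terminals. By Lemma 1, at most $y$ terminals in all disagree with their majorities, and each of them affects only one original constraint. So at least $c'-p$ original constraints hold.

*Passing to a graph* (as in [Ka, FGLSS]). Create a node $(\phi,\tau)$ for each constraint $\phi$ on the new list and each assignment $\tau$ to the variables of $\phi$ that satisfies it. Join two nodes if they give different values to some variable. An assignment satisfying $c$ constraints yields $c$ independent nodes. Conversely, $c$ independent nodes belong to distinct constraints and extend to a common assignment. This is a shift by 0.

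The graph has $O(m)$ nodes, and its degrees are at most $3001q2^q$. Every degree is at least 2, because each node gives a value to some variable, and each equality on that variable has a node giving it the opposite value.

*Splitting nodes* (a standard device; cf. [AK]). Replace each node $v$, of degree $d=d(v)$, by a path $v_1v'_1v_2\cdots v'_{d-1}v_d$, and attach the $i$th edge at $v$ to $v_i$. All degrees are now 2 or 3.

This is a shift by $\sum_v(d(v)-1)=O(m)$. For (i), take the $d$ unprimed nodes of the path if $v$ is in the independent set, and the $d-1$ primed nodes otherwise. For (ii), note that an independent set has at most $d-1$ nodes on the path unless it contains exactly $v_1,\dots,v_d$ there. The nodes $v$ for which the latter happens are independent in the old graph. ∎

We can now prove the theorem of Papadimitriou and Yannakakis.

**THEOREM 2.** *The following problems are MAX SNP-complete, for every fixed $B$ or $k$ in the stated range. All graphs are simple and unweighted.*

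(a) MAX 3SAT

(b) MAX 3SAT-B ($B\ge4$)

(c) INDEPENDENT SET-B ($B\ge3$)

(d) NODE COVER-B ($B\ge3$)

(e) DOMINATING SET-B ($B\ge6$)

(f) MAX 2SAT

(g) MAX NOT-ALL-EQUAL 3SAT

(h) MAX CUT

(i) MAX DIRECTED CUT

(j) MAX $k$-COLORABLE SUBGRAPH ($k\ge2$)

*Proof.* Membership was checked above, and (c) follows from Theorem 1.

For (a), (b), (d), (e), (f), and (h), we reduce from independent set in a graph $G=(V,E)$ with $n$ nodes, all of degree 2 or 3. Here $OPT\ge n/4$ and $|E|\le3n/2$, so any shift by $O(n)$ is an L-reduction. For $S\subseteq V$, let $e(S)$ be the number of edges inside $S$, and put
$$h(S)=|S|-e(S).$$
If $S$ is independent, then $h(S)=|S|$. From any $S$ we obtain an independent set of size at least $h(S)$ by deleting one end of each edge inside it. We may therefore regard the problem as that of maximizing $h$.

(a, b, f) As in [PY], take a clause $v$ for each node and a clause $\bar u\vee\bar v$ for each edge. Each variable occurs at most four times. The assignment with true set $S$ satisfies exactly $h(S)+|E|$ clauses, so this is a shift by $|E|$.

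(d) The node covers are the complements of the independent sets. This is a shift by $-n$.

(e) As in [PY], add for each edge a new node adjacent to its two ends. Degrees are at most 6. Since $G$ has no isolated node, each node cover of $G$ dominates the new graph. Conversely, a dominating set becomes a node cover of $G$, of no greater size, when each new node in it is replaced by a neighbor. With (d), this gives a shift by $-n$.

(h) Add one node $z$, adjacent to the nodes of degree 3. (This is an instance of the usual way of writing a quadratic function as a cut [H].) Given a partition, let $S$ consist of the nodes of $G$ on the same side as $z$. The size of the cut is
$$\sum_{v\in S}d(v)-2e(S)+\sum_{v\notin S}(d(v)-2)=2h(S)+2|E|-2n.$$
This is a shift by $2|E|-2n$, with scale 2.

For the last three parts we reduce from MAX CUT in a graph $G=(V,E)$. A random partition shows that $OPT\ge|E|/2$, so any shift by $O(|E|)$ is an L-reduction.

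(g) For each edge $uv$, take a new variable $y$ and the clauses $(u,v,y)$ and $(u,v,\bar y)$. Both hold if $u\ne v$, and exactly one holds otherwise. This is a shift by $|E|$.

(i) Replace each edge by two opposite arcs. This is a shift by 0.

(j) We use a variant of the construction in [PY]. Call an edge *bad* if its ends have the same color. Put $G_2=G$. For $2\le j<k$, obtain $G_{j+1}$ from $G_j$ by adding a node joined to each old node $v$ by $d_{G_j}(v)$ parallel edges.

A $j$-coloring of $G_j$ extends to a $(j+1)$-coloring of $G_{j+1}$ with no new bad edge. Conversely, in a $(j+1)$-coloring of $G_{j+1}$, recolor one at a time the old nodes that share the color of the new node. Recoloring $v$ repairs $d_{G_j}(v)$ edges and spoils at most as many. We obtain a $j$-coloring of $G_j$ with no more bad edges than before.

To remove the parallel edges, replace each edge $uv$ of $G_k$ by a new clique on $k$ nodes. Join one of its nodes, $s$, to $u$, and join the other $k-1$ to $v$. Giving $s$ the color of $v$, and the other new nodes the remaining colors, creates one bad edge if $uv$ was bad and none otherwise. Conversely, if this gadget has no bad edge, then $s$ has the color of $v$, so $uv$ is not bad.

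Thus colorings pass in both directions between $G$ and the final graph without increasing the number of bad edges. The reduction is a shift by the increase in the number of edges, which is $O(|E|)$ for fixed $k$. ∎

## 3. EXTENSIONS

It is remarked in [PY] that expanders also make MAX CUT complete on graphs of bounded degree. Lemma 1 suffices here as well.

**THEOREM 3.** *MAX CUT on simple graphs of maximum degree at most 3001 is MAX SNP-complete.*

*Proof.* View an instance of MAX CUT as a list of constraints $u\ne v$, and apply the first step of the proof of Theorem 1. This is a shift by $p=O(|E|)$. Then replace each equality $x=y$ by the constraints $x\ne t$ and $t\ne y$, where $t$ is a new variable. The best choice of $t$ satisfies two of these if $x=y$, and one otherwise, so this is another shift by $p$. The resulting constraints are the edges of a simple graph with degrees at most 3001. ∎

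## 4. DISCUSSION

The proof does not avoid expansion, since Lemma 1 is itself a statement about expansion. It avoids the machinery used until now to produce expansion deterministically: there are no groups, codes, graph products, or auxiliary small expanders, and no probabilistic existence proof for the graph. The reductions are also shorter. They need no translation of circuits into clauses, and MAX CUT follows from independent set by adding a single node.

The price is paid in the constants, which we have not tried to optimize and which are far worse than those of [BK]. Also, $H_n$ is built in time polynomial in $n$, and we have no faster way to list the neighbors of one node. Neither point matters for L-reductions. We have not considered the weighted problems and permutation problems that [PY] treats as extensions of its main theorem.
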